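\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\re}{\mathrm{e}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\inprd}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Sharp rates of the Lagrange multiplier method]{Sharp convergence rates of\\ the Lagrange multiplier method for optimization}
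\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Lagrange multiplier approach is a numerical method that inherits the dissipation law of gradient flows. Onuma and Sato observed that its simplest form is a steepest descent method that converges for every time step $h$, and they proved three convergence rates. We determine how far these rates can be improved when $h$ is fixed and the equation for the multiplier is solved exactly.

For $L$-smooth functions satisfying the Polyak--{\L}ojasiewicz inequality with parameter $\mu$, where $\kappa=L/\mu\ge2$, their linear rate is optimal up to an absolute constant for every $h$. In particular, when $Lh\ge2$, the method can need order $\kappa\cdot Lh$ steps per digit already in three dimensions. Under strong convexity the product becomes a sum, and we find its constants as $\kappa\to\infty$, the worst case being taken over all dimensions. For quadratic functions we find the exact rate, which equals that of the best constant step size for all $h\in[2/L,2/\mu]$. We also obtain the exact worst-case gradient norm for $L$-smooth functions, and the exact leading constant of the $O(1/N)$ rate for convex ones.
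\end{abstract}

\maketitle

\section{Introduction}

We study a discretization of the gradient flow
\begin{equation}\label{eq:GF}
 \dot x=-\nabla f(x),\qquad x(0)=x_0,
\end{equation}
where $f:\RR^n\to\RR$ is $L$-smooth (its gradient is $L$-Lipschitz) and attains its minimum $f^\star$ at a point $x^\star$.

The Lagrange multiplier approach of Cheng, Liu, and Shen~\cite{CLS} reproduces the dissipation law of a gradient flow at the price of one scalar nonlinear equation per step. Onuma and Sato~\cite{OS} proved existence results for this equation and applied the approach to optimization. For \eqref{eq:GF} and a time step $h>0$, their scheme reads
\begin{equation}\label{eq:LM}
 x_{k+1}=x_k-s_k\nabla f(x_k),\qquad
 f(x_k)-f(x_{k+1})=\frac{s_k^2}{h}\norm{\nabla f(x_k)}^2,
\end{equation}
where $s_k/h>0$ is the multiplier. The scheme converges for every $h$, so that $L$ need not be known. The question is then how much is lost by a poor choice of $h$.

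The bounds in \cite{OS} allow a large loss. Suppose that $f$ satisfies the Polyak--{\L}ojasiewicz (P{\L}) inequality
\[
 \tfrac12\norm{\nabla f(x)}^2\ge\mu\,(f(x)-f^\star),
\]
and put $\kappa=L/\mu$. Let $T$ be the number of steps needed, asymptotically and in the worst case, to divide $f-f^\star$ by $\re$ (see Section~\ref{sec:pre}). Then \cite[Theorem~4.4]{OS} gives
\begin{equation}\label{eq:OSPL}
 T\le\frac{(Lh+2)^2}{8\mu h}.
\end{equation}
This bound is $\kappa$ at $h=2/L$, but about $\kappa^2/4$ at $h=2/\mu$.

Ehrhardt, Riis, Ringholm, and Sch\"onlieb~\cite{ERRS} proved upper bounds of this kind for several discrete gradient methods; see also \cite{USM}. They further showed that time steps outside $[2/L,2/\mu]$ are suboptimal for a single Itoh--Abe step on a strongly convex function. Later work on the Lagrange multiplier approach, such as \cite{CSW,JZ}, concerns its use as an integrator. Exact worst-case results are available for steepest descent with prescribed steps~\cite{DT,AKZ,RGP} and with exact line search~\cite{KGT}. They do not apply to \eqref{eq:LM}, whose steps depend on $f$ and can be far longer than $2/L$. To our knowledge, the rates in \cite{OS} have been neither improved nor shown to be sharp.

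We show that the answer depends strongly on the function class. For $h\ge2/L$ and $\kappa\to\infty$, uniformly in $h$, we prove
\[
\begin{array}{lll}
 T\sim\max\bigl\{\frac{\kappa}{4},\frac{Lh}{8}\bigr\}
   &\text{for quadratic functions}&\text{(Theorem~\ref{thm:quad})},\\[4pt]
 T\sim\max\bigl\{\frac{\kappa}{4},\frac{Lh}{8}\bigr\}+\frac{Lh}{8}
   &\text{for strongly convex functions}&\text{(Theorem~\ref{thm:sc})},\\[4pt]
 T\asymp\kappa\cdot Lh
   &\text{for P{\L} functions}&\text{(Theorem~\ref{thm:PL})}.
\end{array}
\]
Here $\asymp$ means equality up to absolute constant factors. The theorems cover $h<2/L$ as well. Thus \eqref{eq:OSPL} cannot be improved by more than a constant under its own hypothesis, whereas strong convexity improves it by a factor of order $\min\{\kappa,Lh\}$. Moreover, in contrast to exact line search~\cite{KGT}, quadratic functions are not the worst strongly convex functions.

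The second and third lower bounds rest on two constructions. In the strongly convex example, whose dimension grows with the number of steps, rare and very long steps move the iterates away from the minimizer. In the P{\L} example, the iterates circle around a slowly turning triangle in $\RR^3$. In both examples the multiplier is unique at each step.

We also settle the two sublinear rates of \cite{OS}. For $L$-smooth functions, we find the exact worst case of the smallest gradient norm for every $h$ and every number $N$ of steps (Theorem~\ref{thm:smooth}). For convex functions, we find the exact coefficient of $1/N$ as $N\to\infty$ (Theorem~\ref{thm:convex}). It is constant for $2\le Lh\le8$ and is larger outside this interval.

Section~\ref{sec:pre} recalls the known rates and estimates the average step size. Section~\ref{sec:linear} treats linear rates, and Section~\ref{sec:sub} treats sublinear ones. Section~\ref{sec:conclusion} lists the questions that remain.

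\section{Preliminaries}\label{sec:pre}

\subsection{The Lagrange multiplier method and its known rates}

We write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, and
\[
 t_N=\sum_{k=0}^{N-1}s_k,\qquad \bar h=\min\{h,2/L\}.
\]
A \emph{trajectory} is a sequence satisfying \eqref{eq:LM} with all $s_k>0$. If $g_k=0$, we set $s_k=h$.

\begin{proposition}[{\cite[Sections 3.2 and 4]{OS}}]\label{prop:OS}
A trajectory exists from every $x_0$, and every trajectory satisfies $s_k\ge s_{\mathrm{LB}}:=2h/(Lh+2)$ and
\begin{equation}\label{eq:OS1}
 \min_{0\le k\le N}\norm{g_k}^2\le\frac{h\,(f_0-f^\star)}{(N+1)s_{\mathrm{LB}}^2}.
\end{equation}
If $f$ is convex, then the trajectory is unique, $s_k\le h$, and for $h\le2/L$
\begin{equation}\label{eq:OS2}
 f_N-f^\star\le\frac{Lh+2}{4Nh}\norm{x_0-x^\star}^2 .
\end{equation}
If $f$ satisfies the P{\L} inequality, then
\[
 f_N-f^\star\le\exp\Bigl(-\frac{8\mu hN}{(Lh+2)^2}\Bigr)(f_0-f^\star).
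\]
\end{proposition}

For $0<\mu<L$ we consider three classes $\cQ\subset\cS\subset\cP$ of $L$-smooth functions in arbitrary dimension. They consist of the $\mu$-strongly convex quadratic functions, the $\mu$-strongly convex functions, and the functions satisfying the P{\L} inequality with parameter $\mu$, respectively. For such a class $\cC$, let
\[
 R_N(\cC)=\sup\frac{f_N-f^\star}{f_0-f^\star},
\]
where the supremum is over all $f\in\cC$ and all trajectories with $f_0>f^\star$. Since $R_{N+N'}\le R_NR_{N'}$, the limit
\[
 \gamma(\cC)=-\lim_{N\to\infty}\frac1N\log R_N(\cC)
\]
exists. We put $T(\cC)=1/\gamma(\cC)$.

Replacing $(f,h,s_k)$ by $(cf,h/c,s_k/c)$ leaves the trajectories unchanged. Hence these quantities depend only on $\kappa$ and $Lh$. Unless $L$ is displayed or another convention is stated, the proofs assume $L=1$, $x^\star=0$, and $f^\star=0$.

\subsection{Basic inequalities}

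We use the following interpolation theorem of Taylor, Hendrickx, and Glineur~\cite{THG}, with the addition on the minimum value due to Drori and Shamir~\cite{DS}.

\begin{proposition}[{cf.\ \cite[Theorem 1]{AKZ}}]\label{prop:int}
Finitely many triples $(x_i,g_i,f_i)$ are the points, gradients, and values of a $1$-smooth function if and only if, for all $i,j$,
\begin{equation}\label{eq:int}
 \bigl|4(f_i-f_j)-2\inprd{g_i+g_j}{x_i-x_j}\bigr|\le\norm{x_i-x_j}^2-\norm{g_i-g_j}^2 .
\end{equation}
In that case the function can be chosen to attain the minimum value $\min_i(f_i-\frac12\norm{g_i}^2)$.
\end{proposition}

A convex $1$-smooth function satisfies \cite[Theorem~2.1.5]{N}
\begin{equation}\label{eq:coco}
 f(y)\ge f(x)+\inprd{\nabla f(x)}{y-x}+\tfrac12\norm{\nabla f(y)-\nabla f(x)}^2 .
\end{equation}
Next, \eqref{eq:LM} implies $\norm{x_{k+1}-x_k}^2=h(f_k-f_{k+1})$. Therefore, for every $z$,
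\begin{equation}\label{eq:id}
 \norm{x_{k+1}-z}^2+hf_{k+1}=\norm{x_k-z}^2+hf_k-2s_k\inprd{g_k}{x_k-z}.
\end{equation}
This suggests the Lyapunov function
\[
 \Phi_k=\norm{x_k-x^\star}^2+h(f_k-f^\star).
\]

When we examine a single step with $g_k\ne0$, we abbreviate
\begin{equation}\label{eq:abbr}
 s=s_k,\qquad \eta=\frac{s_k}{h},\qquad
 a=\frac{\inprd{g_k}{g_{k+1}}}{\norm{g_k}^2},\qquad
 b=\frac{\norm{g_{k+1}}^2}{\norm{g_k}^2}.
\end{equation}
One step can be as short as $s_{\mathrm{LB}}$. For convex functions, however, the average step is essentially at least $\bar h$ unless the gradient decays quickly. We write $\log_+=\max\{\log,0\}$.

\begin{lemma}\label{lem:mean}
If $f$ is convex and $g_N\ne0$, then
\[
 \frac{t_N}{N\bar h}\ge1-\Bigl(\frac1{2N}\log_+\frac{\norm{g_0}}{\norm{g_N}}\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
Applying \eqref{eq:coco} to $x_k$ and $x_{k+1}$ in both orders gives
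\[
 b\le2s\eta-1+2(1-s)a,\qquad b\le2s(1-\eta)-1+2a .
\]
If $s\ge1$, we average these with the weights $1/s$ and $1-1/s$, and obtain $b\le1-2(1-\eta)(2-s)$. If $s\le1$, the first inequality and $a\le\sqrt b$ give $(\sqrt b-1+s)^2\le s(s-2+2\eta)$. The AM--GM inequality then yields $\sqrt b\le\eta$. In both cases,
\[
 -\tfrac12\log b\ge(1-\eta)\min\{1,2-s\}.
\]
If $h\ge2$, then $s\ge s_{\mathrm{LB}}\ge1$. If $h\le2$, then $\frac12\le\eta\le1$ and $s\le2\eta$, so that $\min\{1,2-s\}\ge2(1-\eta)$. Hence we always have
\[
 -\tfrac12\log b\ge q(s):=2(1-s/h)(1-s/\bar h).
\]
As $q$ is convex, summation gives $\log(\norm{g_0}/\norm{g_N})\ge Nq(t_N/N)$. The lemma follows because $q(s)\ge2(1-s/\bar h)^2$ for $s\le\bar h$.
\end{proof}

\section{Linear convergence rates}\label{sec:linear}

\subsection{Quadratic functions}

We begin with the class for which the rate can be computed exactly. Let
\[
 \hat\kappa=\max\Bigl\{\kappa,\ \frac{Lh}2,\ \frac2{\mu h}\Bigr\},\qquad
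 \rho=\frac{\hat\kappa-1}{\hat\kappa+1}.
\]

\begin{theorem}\label{thm:quad}
There is $C=C(\mu,L,h)$ such that
\[
 \rho^{2N}\le R_N(\cQ)\le CN\rho^{2N}\qquad(N\ge1).
\]
In particular, $\gamma(\cQ)=-2\log\rho$. The ratio $\rho^{2N}$ is realized for all $N$ by one trajectory in dimension at most two.
\end{theorem}

\begin{proof}
Put $\chi=2/h$. Let $\lambda_i$ be the eigenvalues of the Hessian, and let $g_{k,i}$ be the components of $g_k$ in an orthonormal eigenbasis. Then \eqref{eq:LM} becomes
\begin{equation}\label{eq:quad}
 g_{k+1,i}=(1-s_k\lambda_i)g_{k,i},\qquad
 \sum_i\bigl(s_k(\lambda_i+\chi)-2\bigr)g_{k,i}^2=0 .
\end{equation}
For the lower bound, take $f(x)=\mu x^2/2$ if $\chi\ge L$, and $f(x)=Lx^2/2$ if $\chi\le\mu$. Otherwise take the eigenvalues $\mu,L$ and $g_0=(\sqrt{\chi-\mu},\sqrt{L-\chi})$, for which $s_k=2/(L+\mu)$ for all $k$. In each case, every step multiplies each component by $\pm\rho$.

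For the upper bound, we replace $\mu$ by $\min\{\mu,\chi\}$ and $L$ by $\max\{L,\chi\}$. Then $\mu\le\chi\le L$ and $\rho=(L-\mu)/(L+\mu)$. We may assume $\norm{g_0}=1$ and $g_N\neq0$. By \eqref{eq:quad}, $2/(L+\chi)\le s_k\le2/(\mu+\chi)$ for $k<N$. Consequently,
\begin{equation}\label{eq:dich}
\begin{aligned}
 s_k\ge\tfrac2{L+\mu}&\ \Longrightarrow\ |1-s_k\lambda|\le1-s_k\mu\le\rho&&\text{for }\lambda\in[\mu,\chi],\\
 s_k\le\tfrac2{L+\mu}&\ \Longrightarrow\ |1-s_k\lambda|\le s_kL-1\le\rho&&\text{for }\lambda\in[\chi,L].
\end{aligned}
\end{equation}
In particular, $|1-s_k\chi|\le\rho$ in both cases. Define
\[
 \cL_k^\pm=\sum_{\pm(\lambda_i-\chi)>1/N}\frac{g_{k,i}^2}{|\lambda_i-\chi|},\qquad
 \cL_k^0=\sum_{|\lambda_i-\chi|\le1/N}g_{k,i}^2 .
\]
For $k\le N$ we have $\cL_k^0\le(\rho+1/(\mu N))^{2k}\le C\rho^{2k}$. The identity
\[
 (1-s\lambda)^2-(1-s\chi)^2=s(\lambda-\chi)\bigl(s(\lambda+\chi)-2\bigr)
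\]
and \eqref{eq:quad} give
\[
 \bigl|\cL_{k+1}^+-\cL_{k+1}^--(1-s_k\chi)^2(\cL_k^+-\cL_k^-)\bigr|\le C\cL_k^0 .
\]
By \eqref{eq:dich}, $\cL_{k+1}^\pm\le\rho^2\cL_k^\pm$ holds for at least one sign. Together, these facts show that $\cL_k=\max\{\cL_k^+,\cL_k^-\}$ satisfies $\cL_{k+1}\le\rho^2\cL_k+C\rho^{2k}$. Since $\cL_0\le N$, we obtain
\[
 \norm{g_N}^2\le2L\cL_N+\cL_N^0\le CN\rho^{2N}.
\]
Finally, $2\mu f_k\le\norm{g_k}^2\le2Lf_k$.
\end{proof}

For every $h\in[2/L,2/\mu]$ we thus have $\rho=(\kappa-1)/(\kappa+1)$, which is the rate of the best constant step size. A different step-size rule that tunes itself to $2/(L+\mu)$ on quadratic functions was found by Dai and Yang~\cite{DY}.

\subsection{Strongly convex functions}

In this section we show that $\gamma(\cS)$ is asymptotic to
\[
 \gamma_0=\bar h\,\min\Bigl\{\frac{4\mu}{2+\mu h},\ \frac2h\Bigr\}.
\]
We first prove the convergence guarantee (Lemma~\ref{lem:scup}). We then design a periodic sequence of step sizes (Lemma~\ref{lem:pattern}), and construct a function on which the method selects exactly these steps (Lemma~\ref{lem:sclow}).

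\begin{lemma}\label{lem:scup}
For all $h>0$, we have $\gamma(\cS)\ge(1-\kappa^{-1/2})\gamma_0$.
\end{lemma}

\begin{proof}
Write $f_k=\frac\mu2\norm{x_k}^2+F_k$, where $F_k\ge0$. Strong convexity gives
\[
 2\inprd{g_k}{x_k}\ge2\mu\norm{x_k}^2+2F_k\ge(\gamma_0/\bar h)\Phi_k .
\]
By \eqref{eq:id}, $\Phi_N\le\exp(-\gamma_0t_N/\bar h)\Phi_0$, and hence
\[
 f_N/f_0\le\bigl(1+2/(\mu h)\bigr)\exp(-\gamma_0t_N/\bar h).
\]
Let $\gamma=\gamma(\cS)$, which is finite by Theorem~\ref{thm:quad}. For each $N$, choose a trajectory with $f_N/f_0\ge R_N(\cS)/2$. Then $N^{-1}\log(f_0/f_N)\to\gamma$. Since $\norm{g_0}^2/\norm{g_N}^2\le\kappa f_0/f_N$, Lemma~\ref{lem:mean} gives $\gamma\ge\gamma_0(1-\sqrt\gamma/2)$ in the limit. If $\gamma\le\gamma_0$, then $\gamma\le4/\kappa$, and the claim follows. If $\gamma>\gamma_0$, there is nothing to prove.
\end{proof}

\begin{lemma}\label{lem:pattern}
For each $M\ge2$ there is an $M$-periodic sequence $s_k=1+\beta_k>2$ such that
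\begin{equation}\label{eq:pattern}
 \beta_{k+1}^2-1<\beta_{k+1}(\beta_k^2-1)\qquad\text{for all }k.
\end{equation}
Moreover, the averages $\sigma_1$ of $s_k$ and $\sigma_2$ of $s_k^2$ over a period satisfy $\sigma_1\to2$ and $\sigma_2\to\infty$ as $M\to\infty$.
\end{lemma}

\begin{proof}
Let $\epsilon_{M-1}=M^{2/3}$, and determine $\epsilon_{M-2},\dots,\epsilon_0>0$ from $\epsilon_{k+1}=\epsilon_k+\epsilon_k^2$. Put $\beta_k=1+\epsilon_k$ and extend periodically. For $0\le k\le M-2$,
\[
 \frac{\beta_{k+1}^2-1}{\beta_{k+1}}
 =\epsilon_{k+1}\frac{2+\epsilon_{k+1}}{1+\epsilon_{k+1}}
 <\epsilon_{k+1}\frac{2+\epsilon_k}{1+\epsilon_k}=\beta_k^2-1 .
\]
For $k=M-1$, \eqref{eq:pattern} follows from $1<\beta_M<\beta_{M-1}$. By telescoping, $\sum_{k=0}^{M-2}\epsilon_k^2\le M^{2/3}$. The Cauchy--Schwarz inequality then gives $\sigma_1\le2+M^{-1/6}+M^{-1/3}$, while $\sigma_2\ge M^{1/3}$.
\end{proof}

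The next construction adds one orthogonal direction per step, as is customary in lower bounds for first-order methods~\cite{N}. Here we must also arrange that the prescribed steps solve the second equation of \eqref{eq:LM}.

\begin{lemma}\label{lem:sclow}
Let $L=1$, and let $(\mu,h)$ run through a sequence with $\mu\to0$ and $1/(\mu h)\to d<\infty$. Suppose that either $m=1$, or $m\ge2$ and $d\le1/2$. Then
\[
 \limsup h\,\gamma(\cS)\le\frac{8m}{2d+2m-1}.
\]
\end{lemma}

\begin{proof}
Fix a sequence from Lemma~\ref{lem:pattern} with $\sigma_2>6\sigma_1$. Below, $\mu$ is sufficiently small. Constants and error terms may depend on $m$, $M$, and the sequence $(\mu,h)$, but not on the indices $j,k,N$. Put
\[
 \nu=m\mu,\qquad \alpha_k=1-s_k\nu,\qquad \tau=\frac{\nu-\mu}{1-\mu},\qquad p=1-(1-\mu)(1-\tau)^2 .
\]
Then $0\le\tau=O(\mu)$ and $p/\mu\to P:=2m-1$.

\smallskip\noindent\emph{Step 1: a linear recursion.}
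We look for positive solutions of
\begin{align}
 U_{k+1}+Y_{k+1}&=\alpha_k^2U_k+\beta_k^2Y_k,\label{eq:R1}\\
 pU_{k+1}+Y_{k+1}&=pU_k+Y_k-\frac{2s_k^2}{h}(\nu^2U_k+Y_k).\label{eq:R2}
\end{align}
In the variables $(\mu U_k,Y_k)^\top$, one step is multiplication by
\[
 I+\mu\begin{pmatrix}-2ms_k&s_k^2-2s_k\\ 2mPs_k&-P(s_k^2-2s_k)-2ds_k^2\end{pmatrix}+o(\mu).
\]
One period is therefore multiplication by $I+\mu M(B+o(1))$, where
\[
 B=\begin{pmatrix}-2m\sigma_1&\sigma_2-2\sigma_1\\ 2mP\sigma_1&-P(\sigma_2-2\sigma_1)-2d\sigma_2\end{pmatrix}.
\]
The off-diagonal entries of $B$ are positive. Hence its larger eigenvalue $-r$ is real and simple, and it has an eigenvector $(1,\xi)^\top$ with $\xi>0$. The eigenvalue equations give
\[
 r=2m\sigma_1-(\sigma_2-2\sigma_1)\xi,\qquad r(P+\xi)=2d\sigma_2\xi .
\]
Thus $r\ge0$, and
\begin{equation}\label{eq:xi}
 \xi\le\frac{2m\sigma_1}{\sigma_2-2\sigma_1},\qquad
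 r\le\frac{4d}{P}\cdot\frac{\sigma_2}{\sigma_2-2\sigma_1}\cdot m\sigma_1 .
\end{equation}
In particular, $r<m\sigma_1$ when $m\ge2$ and $d\le1/2$.

The period matrix has an eigenvalue $\Lambda=1-\mu M(r+o(1))$ with eigenvector $(1,\xi+o(1))^\top$. We take this vector as $(\mu U_0,Y_0)^\top$. Then $(U_{k+M},Y_{k+M})=\Lambda(U_k,Y_k)$. It follows that the solution is positive and that, uniformly in $k$,
\begin{equation}\label{eq:slow}
 \frac{Y_k}{\mu U_k}\to\xi,\qquad \frac{U_{k+1}}{U_k}=1+O(\mu),\qquad \frac{Y_{k+1}}{Y_k}=1+O(\mu).
\end{equation}
Let $W_k=\beta_k^2Y_k-Y_{k+1}=(\beta_k^2-1+O(\mu))Y_k$. By \eqref{eq:pattern} and \eqref{eq:slow}, there is $c\in(0,1)$ such that
\begin{equation}\label{eq:W}
 W_k\ge c\mu U_k,\qquad W_{k+1}\le(1-c)\alpha_{k+1}\beta_{k+1}W_k .
\end{equation}

\smallskip\noindent\emph{Step 2: the iterates.}
Let $N$ be a positive multiple of $M$, and let $e_{-1},e_0,\dots,e_N$ be an orthonormal basis of $\RR^{N+2}$. Set $u_0=\sqrt{U_0}\,e_{-1}$, $y_0=\sqrt{Y_0}\,e_0$, and
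\[
 y_{k+1}=-\frac{Y_{k+1}}{\beta_kY_k}y_k+\Bigl(\frac{Y_{k+1}W_k}{\beta_k^2Y_k}\Bigr)^{1/2}e_{k+1},
\]
\[
 w_k=-\beta_ky_k-y_{k+1},\qquad u_{k+1}=\alpha_ku_k+w_k .
\]
The points $x_k=u_k+y_k$ then satisfy
\begin{equation}\label{eq:xstep}
 x_{k+1}=x_k-s_k(\nu u_k+y_k).
\end{equation}
By induction, $\norm{y_k}^2=Y_k$, and $\inprd{y_j}{y_i}=(-1)^{i-j}Y_i/(\beta_j\cdots\beta_{i-1})$ for $j\le i$. Hence
\begin{equation}\label{eq:yw}
 \inprd{y_j}{w_i}=\begin{cases}0,&j>i,\\ -(-1)^{i-j}W_i/(\beta_j\cdots\beta_i),&j\le i.\end{cases}
\end{equation}
It follows that $\norm{w_k}^2=W_k$, and that $y_j$ and $w_j$ are orthogonal to $u_k$ for $j\ge k$. By \eqref{eq:R1}, $\norm{u_k}^2=U_k$. Moreover, $\inprd{u_j}{u_k}=A_{jk}U_j$ for $j\le k$, where $A_{jk}=\alpha_j\cdots\alpha_{k-1}\in(0,1]$.

Put $v_k=y_k+\tau u_k$. We claim that
\begin{equation}\label{eq:normal}
 \inprd{v_j-v_k}{u_k}\le0\qquad(0\le j,k\le N).
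\end{equation}
For $j\ge k$, the left-hand side is $\tau(A_{kj}-1)U_k\le0$. For $j<k$, we expand $u_k=A_{jk}u_j+\sum_{i=j}^{k-1}A_{i+1,k}w_i$ and use \eqref{eq:yw} to find
\[
 \frac{\inprd{v_j-v_k}{u_k}}{A_{jk}}
 =-\sum_{i=j}^{k-1}\frac{(-1)^{i-j}W_i}{\prod_{l=j}^i\alpha_l\beta_l}
  +\tau\Bigl(U_j-\frac{U_k}{A_{jk}}\Bigr).
\]
By \eqref{eq:W}, the modulus of each term of the alternating sum is at most $1-c$ times the previous one. The sum is therefore at least $cW_j/(\alpha_j\beta_j)\ge c'\mu U_j$, with $c'>0$.

The last term vanishes if $m=1$. If $m\ge2$, increasing $k$ by one multiplies $U_k/A_{jk}$ by $1+O(\mu)$, and increasing $k$ by $M$ multiplies it by
\[
 \Lambda/A_{0M}=1+\mu M(m\sigma_1-r+o(1))>1 .
\]
Hence $U_k/A_{jk}\ge(1-C\mu)U_j$ for all $k\ge j$, and the last term is at most $C'\mu^2U_j$. This proves \eqref{eq:normal}.

\smallskip\noindent\emph{Step 3: the function.}
Let $K$ be the convex hull of $0,v_0,\dots,v_N$, let $\Pi$ be the projection onto $K$, and define
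\[
 f(x)=\frac12\norm x^2-\frac{1-\mu}2\dist(x,K)^2 .
\]
Then $\nabla f(x)=\mu x+(1-\mu)\Pi(x)$. Since $\Pi$ is monotone and nonexpansive, $f\in\cS$, with $x^\star=0$ and $f^\star=0$. We have $x_k-v_k=(1-\tau)u_k$ and $\inprd{0-v_k}{u_k}=-\tau U_k\le0$. Together with \eqref{eq:normal}, this shows $\Pi(x_k)=v_k$. Therefore
\[
 g_k=\nu u_k+y_k,\qquad f_k=\tfrac12(pU_k+Y_k).
\]
Now \eqref{eq:xstep} and \eqref{eq:R2} are exactly the two equations \eqref{eq:LM}. Since $f_N=\Lambda^{N/M}f_0$, we conclude that $\gamma(\cS)\le-M^{-1}\log\Lambda$.

\smallskip\noindent\emph{Step 4: the rate.}
By \eqref{eq:id}, $\Lambda=\Phi_M/\Phi_0=\prod_{k<M}(1-2s_k\inprd{g_k}{x_k}/\Phi_k)$. By \eqref{eq:slow},
\[
 \frac{h\inprd{g_k}{x_k}}{\Phi_k}
 =\frac{\nu U_k+Y_k}{(U_k+Y_k)/h+(pU_k+Y_k)/2}
 \longrightarrow\frac{2(m+\xi)}{2d+P+\xi}.
\]
As $h\to\infty$, we obtain $\limsup h\gamma(\cS)\le4\sigma_1(m+\xi)/(2d+P+\xi)$. Finally let $M\to\infty$. Then $\sigma_1\to2$, and $\xi\to0$ by \eqref{eq:xi}.
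\end{proof}

These lemmas determine the rate asymptotically.

\begin{theorem}\label{thm:sc}
As $\kappa\to\infty$, uniformly in $h>0$,
\[
 T(\cS)=\frac{1+o(1)}{\bar h}\max\Bigl\{\frac1{2\mu}+\frac h4,\ \frac h2\Bigr\}.
\]
As an upper bound on $T(\cS)$, this holds for every $\kappa>1$ with $(1-\kappa^{-1/2})^{-1}$ in place of $1+o(1)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:scup}, it remains to show that $\limsup\gamma(\cS)/\gamma_0\le1$ along every sequence $(\mu,h)$ with $\mu\to0$. Passing to a subsequence, we may assume $1/(\mu h)\to d\in[0,\infty]$.

If $d=\infty$, then eventually $\hat\kappa=2/(\mu\bar h)$, and Theorem~\ref{thm:quad} gives $\gamma(\cS)\le\gamma(\cQ)\sim2\mu\bar h\sim\gamma_0$. If $d<\infty$, then $h\gamma_0\to\min\{8/(2d+1),4\}$. We apply Lemma~\ref{lem:sclow} with $m=1$ when $d\ge1/2$, and with arbitrarily large $m$ when $d<1/2$.
\end{proof}

\subsection{Functions satisfying the P{\L} inequality}

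We now show that, without convexity, the product $\kappa Lh$ in \eqref{eq:OSPL} is necessary. We first build a planar function whose gradients point along the sides of an equilateral triangle (Lemma~\ref{lem:plane}). We then twist it along a third axis, so that at the vertices the twist almost cancels the slope in the third direction (Lemma~\ref{lem:helix}).

We identify $\RR^2$ with $\CC$, and put $\omega=\re^{-2\pi\ri/3}$ and $q_0=\sqrt3+\ri$.

\begin{lemma}\label{lem:plane}
There are constants $r_0>0$ and $c_1$, and smooth functions $\phi_q\ge0$ on $\CC$ for $|q-q_0|\le r_0$, with the following properties. They are supported in $\{|\zeta|\le8\}$, bounded in $C^2$ uniformly in $q$, and invariant under $\zeta\mapsto\omega\zeta$. Moreover, $\Psi_q(\zeta)=\frac12|\zeta|^2+\phi_q(\zeta)$ is $\frac12$-strongly convex, and
\[
 \nabla\Psi_q(1)=q,\qquad \phi_q(1)=\Real q-c_1 .
\]
\end{lemma}

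\begin{proof}
The function
\[
 \psi_q(\zeta)=\max\Bigl\{\tfrac12|\zeta|^2,\ \tfrac14|\zeta|^2+\max_{j=0,1,2}\inprd{\omega^j(q-\tfrac12)}{\zeta}\Bigr\}
\]
is $\frac12$-strongly convex and invariant under $\zeta\mapsto\omega\zeta$. At $(q,\zeta)=(q_0,1)$, the branch $j=0$ has the value $\sqrt3-\frac14$, and the other three have values at most $\frac12$. Choose $r_0\le1/10$ so that this branch is the largest whenever $|q-q_0|\le r_0$ and $|\zeta-1|\le2r_0$. Since $|q-\frac12|<\frac74$, we have $\psi_q(\zeta)=\frac12|\zeta|^2$ for $|\zeta|\ge7$.

Let $\varrho$ be a smooth radial probability density supported in $\{|\zeta|\le r_0\}$, and let $\varsigma=\int|\zeta|^2\varrho$. Convolution with $\varrho$ fixes affine functions and adds $\varsigma$ to $|\zeta|^2$. Hence $\Psi_q=\psi_q*\varrho-\varsigma/2$ has all the stated properties, with $c_1=(3+\varsigma)/4$.
\end{proof}

\begin{lemma}\label{lem:helix}
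There are absolute constants $L_0,\varepsilon_0,h_0>0$ with the following property. For $0<\varepsilon\le\varepsilon_0$ and $h\ge h_0$, there is an $L_0$-smooth function on $\RR^3$ that has $f^\star=0$ and satisfies the P{\L} inequality with parameter $\varepsilon/520$, and there is a trajectory with
\[
 f_k=\re^{-\gamma k}f_0>0,\qquad 0<\gamma\le16\varepsilon/h .
\]
At each step, $s_k$ is the only nonzero solution of \eqref{eq:LM}.
\end{lemma}

\begin{proof}
\emph{Step 1: the function.}
For $(w,z)\in\CC\times\RR$, let
\[
 f(w,z)=\frac12|w|^2+\frac\varepsilon2z^2+t^2\phi_q(\zeta),\qquad
 t=\varepsilon z,\quad \zeta=t^{-1-\ri/\varepsilon}w,
\]
where the last term is understood to be zero for $z\le0$. The parameter $q$ is chosen in Step~2. The last term is supported in the cone $\{|w|\le8t\}$, so $f$ is smooth away from the origin. Also $f\ge0=f(0)$.

For $z>0$ we have $\partial_z\zeta=-(\varepsilon+\ri)\zeta/t$, and thus
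\begin{equation}\label{eq:grad}
\begin{aligned}
 \nabla_wf&=t^{1+\ri/\varepsilon}\nabla\Psi_q(\zeta),\\
 \partial_zf&=t\Bigl(1-\inprd{\nabla\Psi_q(\zeta)}{\ri\zeta}
   +\varepsilon\bigl(2\phi_q(\zeta)-\inprd{\nabla\phi_q(\zeta)}{\zeta}\bigr)\Bigr).
\end{aligned}
\end{equation}
In the cone, uniformly in $\varepsilon\le1$, the first derivatives of $\zeta$ are $O(1/t)$, and those of $t$ and $t^{1+\ri/\varepsilon}$ are $O(1)$. Hence the Hessian of $f$ is bounded away from the origin by an absolute constant $L_0$. As $f$ is $C^1$ at the origin, it is $L_0$-smooth.

Outside the cone, $\norm{\nabla f}^2=|w|^2+\varepsilon^2z^2\ge2\varepsilon f$. Inside the cone and for small $\varepsilon$, we have $f\le t^2/\varepsilon$, and \eqref{eq:grad} gives $|\partial_zf|+8|\nabla_wf|\ge t/2$. Hence $\norm{\nabla f}^2\ge t^2/260\ge\varepsilon f/260$. This proves the P{\L} inequality.

\smallskip\noindent\emph{Step 2: the trajectory.}
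For $\theta>0$, consider the linear map
\[
 S(w,z)=\re^{-\varepsilon\theta}(\re^{-\ri\theta}\omega w,\ z).
\]
It changes $\zeta$ into $\omega\zeta$, so $f\circ S=\re^{-2\varepsilon\theta}f$. Since $\re^{\varepsilon\theta}S$ is orthogonal, $\nabla f(Sx)=S\nabla f(x)$. Consequently, $x_k=S^kx_0$ is a trajectory as soon as its first step satisfies \eqref{eq:LM}.

Take $x_0=(1,1/\varepsilon)$, where $t=\zeta=1$. Then $x_0-Sx_0=(D,\delta)$ with
\[
 D=1-\re^{-(\varepsilon+\ri)\theta}\omega,\qquad
 \delta=(1-\re^{-\varepsilon\theta})/\varepsilon\in(0,\theta].
\]
By \eqref{eq:grad} and Lemma~\ref{lem:plane},
\[
 \nabla f(x_0)=\bigl(q,\ 1-\Imag q+\varepsilon(\Real q+1-2c_1)\bigr).
\]
Therefore $s\nabla f(x_0)=(D,\delta)$ holds if we choose
\[
 s=\frac{\delta+\Imag D-\varepsilon\Real D}{1+\varepsilon(1-2c_1)},\qquad q=\frac Ds .
\]
As $(\varepsilon,\theta)\to0$, we have $D\to(3+\sqrt3\,\ri)/2$, $s\to\sqrt3/2$, and $q\to q_0$. Hence this choice is admissible for $\varepsilon\le\varepsilon_0$ and $\theta\le\theta_0$, where $\varepsilon_0$ and $\theta_0$ are small absolute constants.

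The second equation of \eqref{eq:LM} now reads
\[
 h=H(\theta):=\frac{|D|^2+\delta^2}{(1-\re^{-2\varepsilon\theta})f(x_0)} .
\]
For small $\varepsilon_0$ and $\theta_0$, the numerator lies in $[2,4]$. Also $\varepsilon\theta\le1-\re^{-2\varepsilon\theta}\le2\varepsilon\theta$ and $1/(2\varepsilon)\le f(x_0)\le1/\varepsilon$. Thus $1/\theta\le H(\theta)\le8/\theta$. Since $H$ is continuous, every $h\ge h_0:=8/\theta_0$ equals $H(\theta)$ for some $\theta\in(0,\theta_0]$, and then $\theta\le8/h$. We obtain the asserted trajectory with $\gamma=2\varepsilon\theta$.

\smallskip\noindent\emph{Step 3: uniqueness.}
By Lemma~\ref{lem:plane}, $\nabla_w^2f\succeq\frac12I$. Away from the origin, the second derivative of $f$ in the direction $(D,\delta)$ is therefore at least $\frac12|D|^2-L_0(2|D|\delta+\delta^2)$. This is positive if $\theta_0$ is small. By the symmetry $S$, the function $f$ is convex on every search line of the trajectory. Hence $s\mapsto f(x_k-sg_k)-f_k+s^2\norm{g_k}^2/h$ is strictly convex, and its only roots are $0$ and $s_k$.
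\end{proof}

\begin{theorem}\label{thm:PL}
There is an absolute constant $c>0$ such that, for all $\kappa\ge2$ and $h>0$,
\[
 c\,\frac{(Lh+2)^2}{\mu h}\le T(\cP)\le\frac{(Lh+2)^2}{8\mu h}.
\]
The lower bound is realized by a single trajectory in dimension at most three, along which the nonzero multiplier is unique.
\end{theorem}

\begin{proof}
The upper bound is contained in Proposition~\ref{prop:OS}. Put $\kappa_0=520L_0/\varepsilon_0$ and $H_0=\max\{2,L_0h_0\}$.

Suppose that $\kappa\ge\kappa_0$ and $Lh\ge H_0$. We apply Lemma~\ref{lem:helix} with $\varepsilon=520L_0/\kappa$ and the time step $Lh/L_0$, and multiply $f$ by $L/L_0$. This gives $T(\cP)\ge\kappa Lh/(8320L_0^2)$, while $(Lh+2)^2/(\mu h)\le4\kappa Lh$.

Otherwise $\kappa Lh\le\max\{2\kappa_0,H_0\}\hat\kappa$. Since $(Lh+2)^2/(\mu h)\le\kappa Lh+6\hat\kappa$, the trajectory of Theorem~\ref{thm:quad} suffices, because $-1/(2\log\rho)\ge(\hat\kappa-1)/4\ge\hat\kappa/8$.
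\end{proof}

\begin{remark}
The obstruction is specific to a fixed $h$. The adaptive method of \cite[Section~5.2]{OS} has parameters $0<\eta^*<\alpha<1$ and satisfies
\[
 f_k-f_{k+1}\ge h_k\eta_k^2\norm{g_k}^2,\qquad h_{k+1}=h_k\eta_k/\eta^* .
\]
If its initial time step $h_0$ is at least $h_{\mathrm{LB}}=2(\alpha-\eta^*)/(\eta^*L)$, then so is every $h_k$. Hence $h_k\eta_k^2\ge(\eta^*)^2h_{\mathrm{LB}}(1+\log(h_{k+1}/h_k))$. For $f\in\cP$, summation gives
\[
 f_N-f^\star\le\exp\Bigl(-\frac{4\eta^*(\alpha-\eta^*)}{\kappa}\Bigl(N-\log\frac{h_0}{h_{\mathrm{LB}}}\Bigr)\Bigr)(f_0-f^\star).
\]
This improves the exponent of order $N/\kappa^2$ proved there to order $N/\kappa$ for large $N$.
\end{remark}

\section{Sublinear convergence rates}\label{sec:sub}

\subsection{General $L$-smooth functions}

Let $s_*\in(0,2/L)$ be the positive solution of
\[
 \max\{Ls_*,(Ls_*)^2\}+4s_*/h=4 .
\]
The bound below has the form of the fixed-step bound of Abbaszadehpeivasti, de Klerk, and Zamani~\cite{AKZ}, evaluated at the step $s_*$. The extremal examples are of the kind used for fixed steps in \cite{AKZ,RGP}. What has to be shown is that no trajectory with varying steps is worse.

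\begin{theorem}\label{thm:smooth}
Every trajectory of an $L$-smooth function with minimum $f^\star$ satisfies
\[
 \min_{0\le k\le N}\norm{g_k}^2\le\Bigl(\frac{Ns_*^2}{h}+\frac1{2L}\Bigr)^{-1}(f_0-f^\star).
\]
For all $h>0$ and $N\ge1$, equality holds for some function and some trajectory with $f_0>f^\star$ in dimension at most two.
\end{theorem}

\begin{proof}
Let $\ell(s)=\max\{s,s^2\}+4s/h$. In the notation \eqref{eq:abbr}, inequality \eqref{eq:int} gives
\begin{align*}
 b&\le s^2-1-2s+4s\eta+2(1-s)a,\\
 b&\le s^2-1+2s-4s\eta+2(1+s)a .
\end{align*}
If $s\ge1$, averaging with the weights $(s+1)/(2s)$ and $(s-1)/(2s)$ gives $b\le\ell(s)-3$. If $s\le1$, the first inequality and $a\le\sqrt b$ give $(\sqrt b-1+s)^2\le s(2s-4+4\eta)$. The AM--GM inequality then yields $\sqrt b\le\ell(s)/2-1$. In both cases $b\le\re^{\ell(s)-4}$.

Suppose that $r=s/s_*<1$. Since $s_*\le4h/(4+h)\le2s_{\mathrm{LB}}$, we have $r\ge\frac12$. Since $\ell(s)/s$ is nondecreasing, $\ell(s)\le4r$. Therefore $b\le\re^{4(r-1)}\le r^2$. Whether or not $s<s_*$, we conclude that
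\[
 f_k-f_{k+1}=\frac{s^2}h\norm{g_k}^2\ge\frac{s_*^2}h\min\{\norm{g_k}^2,\norm{g_{k+1}}^2\}.
\]
Summing and using $f_N-f^\star\ge\frac12\norm{g_N}^2$ proves the bound.

For equality, write $s=s_*$ and put $f_k=\frac12+(N-k)s^2/h$ for $0\le k\le N$. If $s\le1$, take $x_k=-ks$ and $g_k=1$. Since $s^2/h=s-s^2/4$, condition \eqref{eq:int} reads $|i-j|s^2\le|i-j|^2s^2$. If $s>1$, put $c=\sqrt{1-s^2/4}=\sqrt{s/h}$ and take
\[
 x_k=\bigl(-ksc,\ (-1)^ks^2/4\bigr),\qquad g_k=\bigl(c,\ (-1)^ks/2\bigr).
\]
The left-hand side of \eqref{eq:int} then vanishes. The right-hand side is nonnegative, because $g_i=g_j$ for even $i-j$, and $\norm{g_i-g_j}=s\le\norm{x_i-x_j}$ for odd $i-j$. In both cases $\norm{g_k}=1$ and \eqref{eq:LM} holds. Proposition~\ref{prop:int} provides an interpolating function with $f^\star=0$.
\end{proof}

With $L=1$, we have $s_*/s_{\mathrm{LB}}=1+s_*/2-\max\{s_*,s_*^2\}/4\le5/4$. Hence, as $N\to\infty$, the bound on the gradient norm given by \eqref{eq:OS1} can be improved by a factor of at most $5/4$. This factor occurs at $Lh=4/3$.

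\subsection{Convex functions}

For large $h$, the iterates can move away from the minimizer. We first bound this effect by the factor
\[
 \Gamma=\max\bigl\{1,\ (\sqrt{Lh/2}-1)^2\bigr\},
\]
which equals $1$ exactly when $Lh\le8$.

\begin{lemma}\label{lem:dist}
If $f$ is convex, then $\norm{x_k-x^\star}^2\le\Gamma\norm{x_0-x^\star}^2$ for all $k$.
\end{lemma}

\begin{proof}
By \eqref{eq:coco} and \eqref{eq:LM},
\[
 \inprd{g_k}{x_k}\ge f_k+\tfrac12\norm{g_k}^2\ge\Bigl(\frac{s_k^2}h+\frac12\Bigr)\norm{g_k}^2\ge s_k\sqrt{2/h}\,\norm{g_k}^2 .
\]
Hence $\norm{x_{k+1}}^2-\norm{x_k}^2\le\lambda(f_k-f_{k+1})$, where $\lambda=\max\{0,h-2\sqrt{2h}\}$. We sum, and use $f_0\le\frac12\norm{x_0}^2$ and $1+\lambda/2=\Gamma$.
\end{proof}

The next lemma uses the moving comparison points that Zamani and Glineur~\cite{ZG} employed for the last iterate of the subgradient method.

\begin{lemma}\label{lem:last}
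If $f$ is convex and $4t_N>h$, then $f_N-f^\star\le\Phi_0/(2\sqrt{t_N}-\sqrt h)^2$.
\end{lemma}

\begin{proof}
Put $r_k=\sqrt{t_N-t_k+h}$, and for $k<N$ put $v_k=1/(r_k+r_{k+1})$ and $\delta_k=f_k-f_{k+1}\ge0$. Then $v_k$ is increasing, $\sqrt h\,v_k\le\frac12$, and $s_kv_k=r_k-r_{k+1}$. Define $z_0=0$ and $v_{k+1}z_{k+1}=v_kz_k+(v_{k+1}-v_k)x_{k+1}$. By convexity and induction,
\[
 v_k\inprd{g_k}{x_k-z_k}\ge v_k(f_k-f(z_k))\ge v_0f_0-\sum_{j<k}v_j\delta_j .
\]
We multiply \eqref{eq:id} with $z=z_k$ by $v_k^2$ and sum over $k<N$. The squared distances telescope, because $v_{k+1}(x_{k+1}-z_{k+1})=v_k(x_{k+1}-z_k)$. This gives
\[
 2v_0(r_0-\sqrt h)f_0\le v_0^2\norm{x_0}^2+\sum_{j<N}\bigl(2v_j(r_{j+1}-\sqrt h)+hv_j^2\bigr)\delta_j .
\]
We have $2v_jr_{j+1}\le1\le2v_0r_0$. Hence the left-hand side is at least $(1-2\sqrt h\,v_0)f_0$, and the coefficient of $\delta_j$ is at most $(1-\sqrt h\,v_j)^2\le(1-\sqrt h\,v_0)^2$. Rearranging, we obtain $(1-\sqrt h\,v_0)^2f_N\le v_0^2\Phi_0$. Finally, $1/v_0\ge2\sqrt{t_N}$ because $s_0\le h$.
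\end{proof}

\begin{theorem}\label{thm:convex}
Fix $L,h>0$. With the supremum taken over all convex $L$-smooth functions, their minimizers $x^\star$, and all $x_0\ne x^\star$,
\[
 \lim_{N\to\infty}N\sup\frac{f_N-f^\star}{\norm{x_0-x^\star}^2}=\frac{\Gamma}{4\bar h}=
 \begin{cases}
  1/(4h),&Lh\le2,\\
  L/8,&2\le Lh\le8,\\
  \frac L8\bigl(\sqrt{Lh/2}-1\bigr)^2,&Lh\ge8.
 \end{cases}
\]
The limit is the same if the dimension is restricted to two.
\end{theorem}

\begin{proof}
For the upper bound, we may assume $\norm{x_0}=1$ by rescaling. Put $K=\lfloor\sqrt N\rfloor$. Since $t_K\ge Ks_{\mathrm{LB}}$, Lemma~\ref{lem:last} gives $f_K=O(1/K)$. By Lemma~\ref{lem:dist}, $\Phi_K\le\Gamma+o(1)$.

We may assume $f_N\ge N^{-2}$. Then $\norm{g_N}\ge f_N/\norm{x_N}\ge N^{-2}\Gamma^{-1/2}$, whereas $\norm{g_K}\le\Gamma^{1/2}$. We now apply Lemmas~\ref{lem:mean} and~\ref{lem:last} to $x_K,\dots,x_N$. The former gives $t_N-t_K\ge(1-o(1))N\bar h$, and the latter then gives $f_N\le(\Gamma+o(1))/(4N\bar h)$. All error terms depend only on $h$ and $N$.

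For the lower bound, we add an oscillating coordinate to a one-sided version of the Huber example of Drori and Teboulle~\cite{DT}. For large $N$, let $c=1/(2N\bar h)$ and
\[
 f(y,z)=\frac{y^2}2+\begin{cases}z^2/2,&z\le c,\\ cz-c^2/2,&z\ge c,\end{cases}
 \qquad \hat x=\Bigl(c\sqrt{h/\bar h-1},\ 1\Bigr).
\]
Starting from $\hat x$, each of $N$ steps of size $\bar h$ preserves $|y|$ and decreases $z$ by $\bar hc$. It therefore decreases $f$ by $\bar hc^2=\bar h^2\norm{\nabla f}^2/h$, so these steps satisfy \eqref{eq:LM}. At the end $z=\frac12$, and $f=(1+o(1))/(4N\bar h)$. As $\norm{\hat x}\to1$, this settles the case $h\le8$.

For $h>8$, we put one step in front of this trajectory. By the intermediate value theorem, there is $s\in(1,\sqrt{h/2})$ with
\[
 (s-1)^2f(\hat x)=\bigl(\tfrac12-s^2/h\bigr)\norm{\hat x}^2 .
\]
Since $f(\hat x)\to0$, we have $s\to\sqrt{h/2}$. Let $x_0=-\hat x/(s-1)$. Then $g_0=x_0$ and $f_0=\frac12\norm{x_0}^2$, so $s_0=s$ solves \eqref{eq:LM} and leads to $x_1=\hat x$. Finally, $\norm{x_0}^2\to1/\Gamma$, and $f_N\ge f_{N+1}=(1+o(1))/(4N\bar h)$.
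\end{proof}

Thus, for $Lh\le2$, the bound \eqref{eq:OS2} can be improved asymptotically by exactly the factor $Lh+2$. Some restriction on $h$ in \eqref{eq:OS2} is nevertheless necessary, since Theorem~\ref{thm:convex} shows that this bound is false for $Lh\ge13$.

\section{Conclusion}\label{sec:conclusion}

We have determined how far the three rates of Onuma and Sato for the scheme \eqref{eq:LM} can be improved. For $\kappa\ge2$, the P{\L} rate has the correct order for every time step, while convex structure makes the method much less sensitive to a large $h$. For the two sublinear rates we have found the best leading constants.

Some questions remain open. The constant in Theorem~\ref{thm:PL} is not determined. Theorem~\ref{thm:sc} is asymptotic in $\kappa$ and its example has growing dimension, so the exact strongly convex rate for finite $\kappa$, or in a fixed dimension, is unknown. Finally, our lower bounds concern exact solutions of the scalar equation, and we have not extended them to the backtracking variant in \cite{OS}.

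\begin{thebibliography}{99}

\bibitem{AKZ} H.~Abbaszadehpeivasti, E.~de Klerk, and M.~Zamani. The exact worst-case convergence rate of the gradient method with fixed step lengths for $L$-smooth functions. \emph{Optim. Lett.}, 16, 2022. arXiv:2104.05468.

\bibitem{CLS} Q.~Cheng, C.~Liu, and J.~Shen. A new Lagrange multiplier approach for gradient flows. \emph{Comput. Methods Appl. Mech. Engrg.}, 367:113070, 2020.

\bibitem{CSW} Q.~Cheng, J.~Shen, and C.~Wang. Unique solvability and error analysis of the Lagrange multiplier approach for gradient flows. arXiv:2405.03415, 2024.

\bibitem{DY} Y.-H.~Dai and X.~Q.~Yang. A new gradient method with an optimal stepsize property. \emph{Comput. Optim. Appl.}, 33:73--88, 2006.

\bibitem{KGT} E.~de Klerk, F.~Glineur, and A.~B.~Taylor. On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions. \emph{Optim. Lett.}, 11:1185--1199, 2017.

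\bibitem{DS} Y.~Drori and O.~Shamir. The complexity of finding stationary points with stochastic gradient descent. In \emph{Proc. 37th International Conference on Machine Learning}, pages 2658--2667, 2020.

\bibitem{DT} Y.~Drori and M.~Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. \emph{Math. Program.}, 145:451--482, 2014.

\bibitem{ERRS} M.~J.~Ehrhardt, E.~S.~Riis, T.~Ringholm, and C.-B.~Sch\"onlieb. A geometric integration approach to smooth optimisation: Foundations of the discrete gradient method. arXiv:1805.06444, 2018.

\bibitem{JZ} X.~Jing and J.~Zhao. Relaxed Lagrange multiplier (RLM) schemes for phase field models preserving the relaxed original energy dissipation law. arXiv:2607.00355, 2026.

\bibitem{N} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.

\bibitem{OS} K.~Onuma and S.~Sato. Existence results on Lagrange multiplier approach for gradient flows and application to optimization. arXiv:2110.15550, 2021.

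\bibitem{RGP} T.~Rotaru, F.~Glineur, and P.~Patrinos. Exact worst-case convergence rates of gradient descent: a complete analysis for all constant stepsizes over nonconvex and convex functions. arXiv:2406.17506, 2024.

\bibitem{THG} A.~B.~Taylor, J.~M.~Hendrickx, and F.~Glineur. Exact worst-case performance of first-order methods for composite convex optimization. \emph{SIAM J. Optim.}, 27:1283--1313, 2017.

\bibitem{USM} K.~Ushiyama, S.~Sato, and T.~Matsuo. A new unified framework for designing convex optimization methods with prescribed theoretical convergence estimates: A numerical analysis approach. arXiv:2302.07404, 2023.

\bibitem{ZG} M.~Zamani and F.~Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.

\end{thebibliography}

\end{document}
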